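# Totally Asynchronous Simulation of Locally Checked Algorithms, and Minimum Cost Flow in Almost Linearly Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study totally asynchronous (chaotic) computation, in which messages may be delayed without bound, reordered, duplicated or lost. We require bounded storage and convergence from arbitrary initial states and channel contents. The network is connected, has one distinguished node, and its number of nodes N is known.

Consider any deterministic synchronous algorithm that runs for a known number T of steps, uses S bits per link, and has an output that can be verified by local tests. We show that it has a chaotic version that stabilizes in $T^{1+o(1)}+O(D)$ asynchronous rounds, where D is the diameter. This version uses $O((S+\log T)\log^2T+\log N)$ bits per link. No monotonicity or contraction property is needed, and the existence of local tests is necessary.

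As an application, feasible minimum cost flow problems with integer data bounded by a known polynomial in N are solved exactly in $N^{1+o(1)}$ rounds with $O(\log^3N)$ bits per link. Even a synchronous algorithm needs $\Omega(N)$ rounds in the worst case.

**Key Words:** Asynchronous algorithms; self-stabilization; network flows; relaxation; complexity.

## 1. Introduction

Let a connected directed graph with $N\ge2$ nodes be given, with no loops and at most one arc from any node to another. The minimum cost flow problem is

$$\text{minimize } \sum_{(i,j)} a_{ij}f_{ij} \tag{MCF}$$

subject to

$$\sum_{(j,i)} f_{ji}-\sum_{(i,j)} f_{ij}=s_i \quad\text{for all nodes } i, \tag{1}$$

$$b_{ij}\le f_{ij}\le c_{ij}\quad\text{for all arcs }(i,j). \tag{2}$$

All data are integers. We let $C\ge1$ bound the $|a_{ij}|$, and $U\ge1$ bound the $|b_{ij}|$, $|c_{ij}|$ and $|s_i|$. Each node is a processor that knows its own data and exchanges messages with its neighbors.

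Bertsekas and Eckstein [7] proved that their ε-relaxation method for (MCF) terminates under total asynchronism. In this model there is no bound on delays, and an old message may arrive after a newer one. They stressed that the model is much more permissive than one built on synchronizers [2]. Their proof relies on prices that only rise and on consistent initial conditions, and it gives no bound on the number of rounds.

Other convergence results for this model also rely on special structure, usually monotonicity or contraction in a weighted maximum norm [8], [10], [12]. For linear iterations such a contraction is necessary [10]. Methods that gain speed through momentum generally have neither property. We therefore ask which computations can be made chaotic, and at what cost.

The question is easy if processors can be initialized, since messages can then carry step numbers. Unbounded counters also make it easy, since a corrupted run can be restarted under a new number. We allow neither. Storage is bounded, and the algorithm must be *self-stabilizing* [14], that is, correct from every initial state of the processors and channels.

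The general techniques that we know are unsatisfactory under these conditions.

- Local checking with global reset [4] assumes channels that preserve order and have bounded capacity. Such channels cannot simply be emulated. A finite message alphabet cannot carry arbitrary sequences over a channel that reorders and duplicates [21]; see also [15].
- The rollback compiler of Awerbuch and Varghese [5] does work in our model. However, it stores the whole history of the computation, which multiplies storage by the running time.

Our main result is that every deterministic synchronous algorithm with a locally checkable output has a chaotic, self-stabilizing version. Storage grows by a polylogarithmic factor, and T steps become $T^{1+o(1)}+O(D)$ rounds. We assume that one node is distinguished and that N and T are known. Local checkability is necessary for an algorithm that comes to rest, so the result characterizes, up to these overheads, what such algorithms can do.

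The construction has two parts. The first is a hierarchy of checkpoints that lets a node serve neighbors far behind it without losing its own progress. Its recursion has the same shape as Bennett's for reversible computation [6]. The second is a cyclic label that the distinguished node advances when a test fails. Stale messages can carry every value of the label. Nevertheless, a counting argument shows that most values soon carry no wrong data, and the label cannot move past such a value.

Our second result is that feasible instances of (MCF) with polynomially bounded data can be solved in this model in $N^{1+o(1)}$ rounds. This requires a fast synchronous method with small storage. Distributed cost scaling takes on the order of $N^2\log(NC)$ steps [17]. The randomized method of de Vos [13] takes $N^{1/2+o(1)}(\sqrt N+D)$ steps. Neither is fast enough on all networks, so we supply a deterministic method in Section 6. It combines double scaling [1], Sherman's regularizer [19], Bregman proximal iterations [16] and Cohen's flow rounding [11]. A related use of that regularizer appears in [18].

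## 2. The Chaotic Model and Checked Algorithms

Processors occupy the nodes of a connected undirected graph with N nodes and diameter D. One node is the *root*. Each node has a read-only input, which includes N and says whether the node is the root. Each node also has a state from a finite set. The message from j to a neighbor i is a function of the input and state of j.

An algorithm uses *S bits per link* if messages have at most S bits and the state of a node of degree d has at most Sd bits. Logarithms are to base 2, except for ln.

Time is indexed by $t=0,1,\ldots$, and the states $x_i(0)$ are arbitrary. At time t, node i either keeps its state or performs an *update*. An update computes $x_i(t+1)$ from $x_i(t)$ and one message from each neighbor j. That message is the one determined by $x_j(\tau)$ for some $\tau\le t$. A negative τ stands for an arbitrary message left in the channel. As in [7], we make only two assumptions.

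**Assumption 1.** Every node performs infinitely many updates.

**Assumption 2.** For each time t, only finitely many updates use a message with $\tau<t$.

In particular, the values of τ need not increase from one update to the next. The same message may be used many times, and others may never be used.

We measure time in *rounds*. Let $t_0=0$, and let $t_{r+1}$ be the first time after $t_r$ with the following property:

> (R) Every state held at a time $t\ge t_{r+1}$ was produced by an update that used only states held at times $\ge t_r$.

These times are finite by Assumptions 1 and 2, and the nodes do not know them. Under a synchronous schedule $t_r=r$. If each node updates at least once in any Q consecutive instants, and no message is more than Q instants old, then a round lasts at most 2Q instants.

An algorithm *stabilizes in R rounds* if, in every execution, all states are constant from time $t_R$ on and encode a solution of the problem.

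A *synchronous algorithm with T steps* starts from states $\sigma_i(0)$ determined by the inputs, and computes

$$\sigma_i(n+1)=\Phi_i\big(n,\ \sigma_i(n),\ (\mu_{ji}(\sigma_j(n)))_j\big),\qquad n=0,\ldots,T-1. \tag{3}$$

Here j ranges over the neighbors of i, and $\mu_{ji}$ gives the message from j to i. The functions $\Phi_i$ are defined for all arguments.

We call the algorithm *checked* if each node has a test, depending on its input, its state and its neighbors' messages, with two properties:

(a) The vector $(\sigma_i(T))$ passes all tests.

(b) Every vector of states that passes all tests encodes a solution.

For (MCF) the tests come from ε-complementary slackness. A flow f satisfying (2) and a price vector p satisfy *ε-CS* if, for every arc,

$$f_{ij}<c_{ij}\ \Rightarrow\ p_i-p_j\le a_{ij}+\varepsilon,\qquad b_{ij}<f_{ij}\ \Rightarrow\ p_i-p_j\ge a_{ij}-\varepsilon. \tag{4}$$

If f also satisfies (1) and $\varepsilon<1/N$, then f is optimal ([7], Proposition 1).

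## 3. The Chaotic Version of a Checked Algorithm

Fix a checked algorithm with $T\ge2$ steps, and an integer L with $1\le L\le\log T$. Put

$$m=\lceil T^{1/L}\rceil,\qquad T'=m^L,\qquad \rho_k=(2m-1)^k,\qquad M=NT'+1.$$

Then $m\ge2$ and

$$T\le T'\le\rho_L\le 3^LT. \tag{5}$$

We extend the synchronous algorithm to $T'$ steps by adding steps that change nothing.

**State.** Node i stores a distance $d_i\in\{0,\ldots,N\}$, a *label* $\ell_i\in\{0,\ldots,M-1\}$, an *alarm* bit, and *levels* $0,\ldots,L$.

Level k is either *idle*, in which case it stores nothing, or has a *start* α, a multiple of $m^k$. In the second case its job is to get from step α to step $\alpha+m^k$, and we call the pair $(\ell_i,\alpha)$ its *task*.

Level 0 has one *slot*, for step $\alpha+1$. Level $k\ge1$ has m slots. Its slot j is for step $\alpha+jm^{k-1}$ and has a *counter* in $\{0,\ldots,\rho_{k-1}+1\}$. A slot is either empty or holds some state of node i in the synchronous algorithm. The last slot of level L is the *final slot*.

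States must obey three rules. Memory contents that violate them are read as a fixed default state.

- (S1) Level L has start 0.
- (S2) An empty slot of level $k\ge1$ has counter $\rho_{k-1}+1$.
- (S3) If level $k\ge1$ has start α, and j is its first slot with a positive counter, then level $k-1$ has start $\alpha+(j-1)m^{k-1}$. In all other cases level $k-1$ is idle.

Each level that is not idle has a *base*, which is the node's value for the starting step. The base of level L is $\sigma_i(0)$. In the situation of (S3), the base of level $k-1$ is the base of level k if $j=1$. Otherwise it is the content of slot $j-1$ of level k, which is filled by (S2).

**Messages.** Node i reports its distance, label, alarm, starts and counters to each neighbor j. It also reports $\mu_{ij}$ of the base of level 0 and $\mu_{ij}$ of the final slot, when these exist.

**Update at node i:**

**Step 1:** (Distance and label) The root sets $d_i=0$. If its alarm is set, it adds 1 to its label modulo M. Any other node picks a neighbor j that reports the least distance, and sets $d_i=\min\{N,d_j+1\}$ and $\ell_i=\ell_j$.

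**Step 2:** (Choose tasks) For $k=L,L-1,\ldots,0$, determine the task of level k from (S1) or (S3). If it differs from the task before the update, empty the slots of the level. If $k\ge1$ and the level is not idle, set the counters of its empty slots by (S2). Set the counter of each filled slot to $\max\{0,q-1\}$. Here q is the largest counter reported for that slot by a neighbor with the same task at level k, and $q=0$ if there is no such neighbor.

**Step 3:** (Compute) If level 0 has start α and all neighbors report the same task at level 0 as node i, fill its slot by applying (3), with $n=\alpha$, to the base and the reported base messages. Then, for $k=1,\ldots,L$, do the following. If the last slot of level $k-1$ is filled and the slot of level k for the same step is empty, copy the former into the latter.

**Step 4:** (Alarm) Set the alarm in either of the following cases, and clear it otherwise.

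(a) The final slot is filled, every neighbor reports label $\ell_i$ and a filled final slot, and the test of node i fails on these values.

(b) Some neighbor reports label $\ell_i$, distance $d_i+1$ and a set alarm.

The output of a node is its final slot.

A positive counter is a request for help that fades with distance. A node serves the earliest request it hears by recomputing the corresponding segment. This erases its lower levels but leaves the slots of the level in question intact. A stale request can therefore waste work, but serving it does not recreate the empty slot that caused it.

## 4. Complexity Analysis

The following two propositions are proved in Sections 5 and 6.

**Proposition 1:** Suppose a checked synchronous algorithm has $T\ge2$ steps and uses S bits per link. For each integer $1\le L\le\log T$, the algorithm of Section 3 stabilizes in

$$O(3^LT+D)$$

rounds under Assumptions 1 and 2, and uses

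$$O\big(LT^{1/L}(S+\log T)+\log N\big)$$

bits per link.

For large T, the choice $L=\lceil\log T/\log\log T\rceil$ gives $T^{1+O(1/\log\log T)}+O(D)$ rounds and $O((S+\log T)\log^2T+\log N)$ bits per link. A constant L gives $O(T+D)$ rounds, with storage multiplied by about $T^{1/L}$.

The hypothesis of local tests cannot be dropped. Suppose a chaotic algorithm stabilizes in R rounds. Run it synchronously for R steps from a fixed state, and let each node test whether another update would leave its state unchanged. The final vector passes. Any vector that passes is a fixed point, and must encode a solution because stabilization also holds from that vector. This is a checked algorithm with R steps and the same storage.

**Proposition 2:** Suppose that (MCF) is feasible and that the nodes know N, C and U. Then there is a checked synchronous algorithm that finds an integer optimal flow in $O(N\log(NC)\log^5(NU))$ steps with $O(\log(NCU))$ bits per link.

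**Proposition 3:** Under the hypotheses of Proposition 2 and Assumptions 1 and 2, there is a deterministic algorithm that stabilizes to an integer optimal flow in

$$\big(N\log^6(NCU)\big)^{1+o(1)}$$

rounds and uses $O(\log^3(NCU))$ bits per link. In the worst case, every algorithm needs $\Omega(N)$ rounds, even with $C=U=1$ and a synchronous schedule.

**Proof:** Apply Proposition 1 to the algorithm of Proposition 2, with $L=\lceil\log T/\log\log T\rceil$. Here $D<N$ and $\log T=O(\log(NCU))$.

For the lower bound, take a directed ring with flow bounds 0 and 1 and all $s_i=0$. Give one arc cost $+1$ or $-1$, and all others cost 0. The sign determines the optimal flow on every arc, and it takes $\Omega(N)$ steps to influence the opposite side of the ring. **Q.E.D.**

Since the initial state is arbitrary, the same bound covers reoptimization after a change of data, provided the new problem is feasible and obeys the bounds C and U. We do not know whether the $o(1)$ in the exponent can be removed while keeping the storage polylogarithmic.

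## 5. Proof of Proposition 1

A node has at most $Lm+1$ slots. It has $O(Lm)$ counters and starts, each of $O(\log T)$ bits by (5). The label and distance take $O(\log(NT))$ bits. This gives the storage bound.

We first show that the levels finish their tasks, whatever their initial contents and whatever happens far away.

**Lemma 1:** Suppose that every node within distance $\rho_k$ of a node v has task $(\ell,\alpha)$ at level k throughout $[t_r,\ t_{r+6\rho_k}]$. Then all slots of level k at v are filled at the end of this interval.

**Proof:** We use induction on k. For $k=0$, by (R), the last state of v in the interval was produced by an update in which all neighbors reported the task of v. Step 3 therefore filled the slot.

Let $k\ge1$, and write $\rho=\rho_{k-1}$. Let $B_x$ be the set of nodes within distance $\rho_k-x\rho$ of v, so that $B_{2m-1}=\{v\}$. Put $r_j=r+9j\rho$. Since $m\ge2$, we have $r_m\le r+6\rho_k$. All statements below concern times in the given interval. During it, a filled slot of level k at a node of $B_0$ stays filled.

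We prove the following two statements for $j=0,\ldots,m-1$.

(i) From time $t_{r_j}$ on, counters $1,\ldots,j$ of level k are zero at all nodes of $B_{2j}$.

(ii) From time $t'=t_{r_j+7\rho}$ on, slot $j+1$ of level k is filled at all nodes of $B_{2j+1}$.

Statement (i) is vacuous for $j=0$.

Assume (i) for j, and suppose that slot $j+1$ is empty at time $t'$ at some $u\in B_{2j+1}$. Then it has been empty since $t_r$, so its counter has been $\rho+1$. By (R) and induction on $x\le\rho$, each node at distance x from u has counter $j+1$ at least $\rho+1-x$ throughout $[t_{r_j+x},t']$.

These nodes all lie in $B_{2j}$. By (i) and (S3), they all have task $(\ell,\alpha+jm^{k-1})$ at level $k-1$ throughout $[t_{r_j+\rho},t']$. By the induction hypothesis, the last slot of level $k-1$ at u is filled at time $t'$. The update that produced this state then filled slot $j+1$ of level k in Step 3. This contradiction proves (ii).

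Now assume (i) and (ii) for some $j\le m-2$. No counter of level k exceeds $\rho+1$. By (R), Step 2 and induction on $x=1,\ldots,\rho+1$, counter $j+1$ is at most $\rho+1-x$ from time $t_{r_j+7\rho+x}$ on, at all nodes within distance $\rho_k-(2j+1)\rho-(x-1)$ of v. Taking $x=\rho+1$ gives (i) for $j+1$.

Since v lies in every $B_{2j+1}$, the lemma follows from (ii). **Q.E.D.**

The filled slots need not be right. Call the content of a slot of node i for step n *wrong* if it differs from $\sigma_i(n)$. Call a label *clean* if no state with that label, held at a time $\ge t_{2T'}$, has a wrong slot.

**Lemma 2:** At most $NT'$ labels are not clean.

**Proof:** Call a label *persistent* if some node holds it throughout one of the intervals

$$[t_1,t_2],\ [t_3,t_4],\ \ldots,\ [t_{2T'-1},t_{2T'}].$$

Each node and interval account for at most one such label, so at most $NT'$ labels are persistent. We show that any other label ℓ is clean.

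Let $w_r$ be the least step of a wrong slot in a state with label ℓ held at a time $\ge t_r$. Put $w_r=\infty$ if there is none. Clearly $w_0\ge1$.

Let $r\le2T'-2$ be even. Consider a wrong slot for step n in a state of node i with label ℓ, held at a time $\ge t_{r+2}$. Since ℓ is not persistent, node i last acquired this label after time $t_{r+1}$, and Step 2 then emptied all its slots. The wrong value was therefore computed by (3), under label ℓ, in an update that produced a state after time $t_{r+1}$.

By (R), this computation used bases for step $n-1$ from states with label ℓ held at times $\ge t_r$. At least one of these bases was wrong. A base is either a correct initial value or the content of a slot, so $n-1\ge w_r$.

Thus $w_{r+2}\ge w_r+1$. It follows that $w_{2T'}>T'$, which means $w_{2T'}=\infty$. **Q.E.D.**

We next record two consequences of Step 1. Let $\delta_i$ be the true distance of i from the root. By (R) and induction on r, we have $\min\{d_i,r\}=\min\{\delta_i,r\}$ from time $t_r$ on. Hence all distances are right from $t_{D+1}$ on. Induction on $\delta_i$ then gives:

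> (P) If $r\ge D+1$, any label held by a node at a time $t\ge t_{r+D}$ was held by the root at some time in $[t_r,t]$.

**Lemma 3:** Let $r\ge D+1$ and $t\ge t_{r+D+1}$. Let $(\sigma_i)$ be a vector that passes all tests. Suppose that during $[t_r,t]$, whenever a node i has label ℓ and a filled final slot, this slot holds $\sigma_i$. Then no state with label ℓ has its alarm set during $[t_{r+D+1},t]$.

**Proof:** By (R), no state with label ℓ in $[t_{r+1},t]$ had its alarm set by Step 4(a). Step 4(b) passes alarms only toward the root. By induction on $x=1,\ldots,D+1$, no node with $\delta_i>D-x$ has an alarm with label ℓ during $[t_{r+x},t]$. **Q.E.D.**

We now complete the proof. Put

$$r'=\max\{2T',D+1\}+D+1,\qquad r''=r'+D+1.$$

*After time $t_{r'}$ the root never returns to a label that it has left.* Apply Lemma 3 to the vector $(\sigma_i(T'))$. From $t_{r'}$ on, no state with a clean label has its alarm set, so the root never leaves a clean label. By Lemma 2 and the choice of M, a clean label exists. The root therefore cannot go all the way around the cycle of labels.

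*After time $t_{r''}$ the root changes its label at most once.* Suppose it acquires a new label $\ell^*$ at a time $t^*>t_{r''}$. It has not held $\ell^*$ in $[t_{r'},t^*)$. By (P), no node has held $\ell^*$ in $[t_{r''-1},t^*)$. By (R), an update that produces a state at a time $\ge t^*$ can use a state with label $\ell^*$ only if that state was held at a time $\ge t^*$.

Nodes empty their slots on acquiring $\ell^*$. Induction on time now shows that, from $t^*$ on, states with label $\ell^*$ have no wrong slots and no alarms. The root keeps $\ell^*$ forever.

*A label that the root keeps long enough is final.* Let $W=6\rho_L+2D+2$. For $r=r''$ or for $r=r''+W$, the root has a constant label ℓ throughout $[t_r,t_{r+W}]$. Let $t\ge t_{r+W}$ be any time up to which the root has kept ℓ.

By (P), all nodes have label ℓ throughout $[t_{r+D},t]$. Put $\bar r=r+D+6\rho_L$. By Lemma 1, all slots of level L at all nodes are filled, and hence constant, throughout $[t_{\bar r},t]$.

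Suppose the final slots failed the test of some node. That node would have its alarm set from $t_{\bar r+1}$ on, and the root from $t_{\bar r+D+1}$ on. The root would then change its label by time $t_{\bar r+D+2}=t_{r+W}$, which it does not. So all tests pass.

By Lemma 3, the root has no alarm at time t, and it still has label ℓ at time $t+1$. Hence it keeps ℓ forever.

The final slots are thus constant and encode a solution, and all alarms are off from $t_{r+W}$ on. No slot of level L is empty, so the counters of that level are all zero from $t_{\bar r+\rho_{L-1}+1}$ on. The lower levels are then idle, and no state changes again. The total number of rounds is $O(\rho_L+D)$, which is $O(3^LT+D)$ by (5). The proof is complete.

## 6. Proof of Proposition 2

For a flow f satisfying (2), let $g_i$ be the left side of (1) minus the right side. Feasibility implies $\sum_i g_i=0$. The *total surplus* is $\Delta=\frac12\sum_i|g_i|$, and it is at most $N^2U$. Put $J=\lceil\log(N^2U)\rceil+1$.

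We will prove the following lemma.

**Lemma 4:** Let $\varepsilon>0$, and suppose that some feasible flow satisfies ε-CS with a given price vector $p^0$. Suppose that a given integer flow f, with total surplus Δ, satisfies $\varepsilon'$-CS with given prices p, where $\varepsilon'\le\varepsilon/2$. In $O(N\log^4(NU))$ steps the nodes can compute an integer flow $f'$ and prices $p'$ such that:

(a) The pair $(f',p')$ satisfies $(\varepsilon'+\varepsilon/(2J))$-CS.

(b) The total surplus of $f'$ is at most $\max\{\Delta,1\}/2$.

(c) We have $p'=p^0+3N\varepsilon\hat y$, where each $\hat y_i\in[-1,1]$ is a binary fraction with $O(\log(NU))$ bits.

The algorithm first numbers the nodes in preorder along a breadth-first tree from the root, in $O(N)$ steps. It then runs in phases. The first phase has $p^0=0$ and $\varepsilon=2^{\lceil\log C\rceil}$, for which every feasible flow satisfies ε-CS.

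A phase starts with $p=p^0$. It sets $f_{ij}=c_{ij}$ if $p_i-p_j>a_{ij}$ and $f_{ij}=b_{ij}$ otherwise, so that 0-CS holds. It then applies Lemma 4 J times, keeping $p^0$ fixed. Since the total surplus is an integer, the result is a feasible integer flow satisfying $(\varepsilon/2)$-CS. Its prices become the next $p^0$, and ε is halved.

After $O(\log(NC))$ phases we have $\varepsilon<1/N$. Each node then tests that it agrees with its neighbors on the integer flows of its arcs, and that (1), (2) and (4) hold. These tests have the two properties required in Section 2.

The schedule depends only on N, C and U, and has the stated length. By (c), prices need $O(\log(NCU))$ bits. The procedure below stores a constant number of quantities of this length per link. It remains to prove Lemma 4.

### A nearby optimal pair

On each arc where $(f,p)$ violates 0-CS, replace $a_{ij}$ by $p_i-p_j$. Call the resulting costs $a'$. Then $|a'_{ij}-a_{ij}|\le\varepsilon'$, and $(f,p)$ satisfies 0-CS for $a'$. Some feasible flow $f^0$ satisfies γ-CS with $p^0$ for $a'$, where $\gamma=3\varepsilon/2$.

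The next lemma is a standard proximity statement (compare [17], [20]).

**Lemma 5:** For the costs $a'$ there are a feasible flow $f^*$ and prices $p^*$ satisfying 0-CS, with $\|f^*-f\|_1\le N\Delta$ and $\|p^*-p^0\|_\infty\le N\gamma$.

**Proof:** Take an optimal flow for $a'$. Decompose its difference from f conformally into cycles and simple paths from surplus nodes to deficit nodes. The cycles have nonnegative cost because $(f,p)$ satisfies 0-CS. Deleting them leaves an optimal flow $f^*$, and the remaining paths carry Δ units in total. This gives the first bound.

Among the vectors $p^*\ge p^0$ satisfying 0-CS with $f^*$, choose one with the least sum. Then $\min_i(p_i^*-p_i^0)=0$. If the second bound fails, there is a nonempty proper set X of nodes such that

$$p_i^*-p_i^0>p_j^*-p_j^0+\gamma\qquad\text{for all }i\in X,\ j\notin X.$$

On an arc $(i,j)$ leaving X, the inequality $f_{ij}^0>b_{ij}$ implies $p_i^*-p_j^*>a'_{ij}$, and hence $f^*_{ij}=c_{ij}$. Thus $f^*\ge f^0$ on all arcs leaving X. Similarly, on an arc $(j,i)$ entering X, the inequality $f_{ji}^0<c_{ji}$ implies $p_j^*-p_i^*<a'_{ji}$. Thus $f^*\le f^0$ on all arcs entering X.

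Both flows satisfy (1), so they agree on all these arcs. The strict inequalities then allow the prices in X to be lowered slightly without violating 0-CS or $p^*\ge p^0$. This contradicts the choice of $p^*$. **Q.E.D.**

### A regularized saddle point

Put $P=3N\varepsilon$. Each arc $(i,j)$ gives two *residual arcs*:

- One goes from i to j. It has capacity $u_e=c_{ij}-f_{ij}$ and cost $\kappa_e=(a'_{ij}+p_j^0-p_i^0)/P$.
- The other goes from j to i. It has capacity $f_{ij}-b_{ij}$ and the opposite cost.

There are at most $2N^2$ residual arcs, with integer capacities between 0 and 2U. For a flow h on these arcs, let $g_i(h)$ be $g_i$ plus the inflow minus the outflow of h at i.

Let Z be the box of pairs $z=(h,y)$ with $0\le h_e\le u_e$ and $-1\le y_i\le1$. Define

$$H(h,y)=\sum_e\kappa_eh_e+\sum_i y_i\,g_i(h),\qquad F=(\nabla_hH,\ -\nabla_yH).$$

For a residual arc $e=(i,j)$ we have $F_e=\kappa_e+y_j-y_i$, and for a node i we have $F_i=-g_i(h)$. Since H is affine in each argument, $\langle F(z)-F(z'),z-z'\rangle=0$ for all $z,z'$.

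Let $h^*$ consist of the positive and negative parts of $f^*-f$, and let $y^*=(p^*-p^0)/P$. By Lemma 5,

$$g(h^*)=0,\quad \|h^*\|_1\le N\Delta,\quad \|y^*\|_\infty\le\tfrac12,\quad H(h,y^*)\ge H(h^*,y^*)\ \text{ for } 0\le h\le u. \tag{6}$$

With $\zeta=1/N^2$, we use the following variant of the regularizer of [19]:

$$R(h,y)=\sum_{e=(i,j)}\Big[(h_e+\zeta)(y_i^2+y_j^2)+18\int_0^{h_e}\ln(1+x/\zeta)\,dx\Big].$$

Write $x=h_e+\zeta$. On Z, the second derivative of the term for e in a direction $(\xi,v_i,v_j)$ is

$$18\xi^2/x+4\xi(y_iv_i+y_jv_j)+2x(v_i^2+v_j^2)\ \ge\ 10\xi^2/x+x(v_i^2+v_j^2).$$

So R is convex on Z, and the eigenvalues of its Hessian lie between $(NU)^{-O(1)}$ and $(NU)^{O(1)}$. With $\Lambda=2+\lceil18\ln(1+2UN^2)\rceil$, we also have on Z

$$0\le\partial R/\partial h_e\le\Lambda,\qquad \max\{0,\|h\|_1-2\}\le R(h,y)\le\Lambda\|h\|_1+4. \tag{7}$$

Put $\theta=1/(36N\Lambda J)$. A continuous variational inequality on a compact convex set has a solution. Hence there is a point $\bar z=(\bar h,\bar y)\in Z$ with

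$$\langle F(\bar z)+\theta\nabla R(\bar z),\ z-\bar z\rangle\ge0\qquad\text{for all }z\in Z. \tag{8}$$

By convexity of R, it follows that for all $(h,y)\in Z$,

$$H(\bar h,y)-H(h,\bar y)\le\theta\big(R(h,y)-R(\bar z)\big).$$

Take $h=h^*$ and $y_i=y_i^*+\frac12\operatorname{sign}g_i(\bar h)$. By (6), the left side is at least $\frac12\|g(\bar h)\|_1$. Write $\bar\Delta=\max\{\Delta,1\}$. By (6) and (7), $R(h^*,y)\le2\Lambda N\bar\Delta$. Therefore

$$\|g(\bar h)\|_1\le4\theta\Lambda N\bar\Delta\le\bar\Delta/9,\qquad \|\bar h\|_1\le3\Lambda N\bar\Delta. \tag{9}$$

**Lemma 6:** For $B=\lceil\log(54N^2J)\rceil$, the nodes can compute $\bar z$ with error less than $2^{-B-1}$ in each coordinate, in $O(N\log^4(NU))$ steps.

**Proof:** Given $z\in Z$, put $w=(1-\theta)\nabla R(z)$, and let $z^+\in Z$ satisfy

$$\langle F(z^+)+\nabla R(z^+)-w,\ z'-z^+\rangle\ge0\qquad\text{for all }z'\in Z. \tag{10}$$

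We first show that $z^+=(h,y)$ can be computed locally. Each component of the operator in (10) is increasing in its own variable. Thus (10) is equivalent to

$$\ln(1+h_e/\zeta)=\Big[\frac{w_e-\kappa_e-y_j+y_i-y_i^2-y_j^2}{18}\Big],\qquad y_i=\Big[\frac{w_i+g_i(h)}{2\sum_{e\ni i}(h_e+\zeta)}\Big]. \tag{11}$$

The brackets denote projection on $[0,\ln(1+u_e/\zeta)]$ and on $[-1,1]$, respectively.

In the maximum norm, the first formula is $\frac13$-Lipschitz in y. Let v be the fraction in the second formula. For an arc e incident to i, the derivative of v with respect to $\ln(1+h_e/\zeta)$ is

$$\frac{(\pm1-2v)(h_e+\zeta)}{2\sum_{e'\ni i}(h_{e'}+\zeta)}.$$

Where $|v|\le1$, the absolute values of these derivatives sum to at most $\frac32$. Where $|v|>1$, the projection is locally constant. So the second formula is $\frac32$-Lipschitz in these logarithms.

The composite map from y to y is therefore a contraction with factor $\frac12$. One application takes one exchange between neighbors, with both ends of an arc computing $h_e$ by the same rule. Hence $z^+$ can be found to any accuracy $\eta=(NU)^{-O(1)}$ in $O(\log(NU))$ steps, with numbers of $O(\log(NCU))$ bits.

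Next, let $V(z)=R(\bar z)-R(z)-\langle\nabla R(z),\bar z-z\rangle$. Add (8) at $z^+$ to (10) at $\bar z$. The terms in F cancel, and we get

$$(1-\theta)\langle\nabla R(z^+)-\nabla R(z),\ \bar z-z^+\rangle\ \ge\ \theta\langle\nabla R(\bar z)-\nabla R(z^+),\ \bar z-z^+\rangle.$$

By convexity, the inner product on the left is at most $V(z)-V(z^+)$, and the one on the right is at least $V(z^+)$. Thus $V(z^+)\le(1-\theta)V(z)$.

Start at $z=0$ and repeatedly replace z by a point of Z within η of $z^+$. By the Hessian bounds, both $V(0)$ and the Lipschitz constant of V are $(NU)^{O(1)}$. After n iterations,

$$V(z)\le(NU)^{O(1)}\big((1-\theta)^n+\eta/\theta\big).$$

Also $V(z)\ge(NU)^{-O(1)}\|z-\bar z\|_\infty^2$. So a suitable $\eta=(NU)^{-O(1)}$ and $n=O(\theta^{-1}\log(NU))$ suffice. Since $\theta^{-1}=O(N\log^2(NU))$, the bound follows. **Q.E.D.**

Round each computed coordinate to the nearest multiple of $2^{-B}$, and call the result $(\hat h,\hat y)$. It lies in Z and is within $2^{-B}$ of $\bar z$ in each coordinate. Moreover, $\hat h_e=\bar h_e$ whenever $\bar h_e$ is 0 or $u_e$.

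Put $K=27\Lambda N$ and

$$\Pi(h)=\|g(h)\|_1+\|h\|_1/K.$$

By (9),

$$\Pi(\hat h)\le\bar\Delta/9+\bar\Delta/9+6N^2\,2^{-B}\le\bar\Delta/3. \tag{12}$$

### Rounding to integers

We round one binary digit at a time, as in [11], but cut long trails to save time.

**Lemma 7:** In $O(N\log^4(NU))$ steps the nodes can round each $\hat h_e$ up or down to an integer $h'_e$, so that $\Pi(h')\le3\Pi(\hat h)$.

**Proof:** Suppose the current h consists of multiples of $2^{-k}$, where $1\le k\le B$. Call a residual arc *odd* if $2^kh_e$ is odd. There are at most $2^k\|h\|_1$ odd arcs.

Each node pairs up its odd arcs. One arc is left over at i exactly when $2^kg_i(h)$ is odd. The pairs, which we call *junctions*, join the odd arcs into open and closed trails. Each link carries at most four residual arcs, so all trails can pass messages simultaneously.

Put $K'=4BK$. We select junctions by the ruling set procedure of [3]. Give the junctions distinct identifiers of $O(\log N)$ bits, and make them all candidates. For each bit position in turn, a candidate with bit 1 withdraws if a current candidate with bit 0 lies within $K'$ arcs on its trail. This takes $O(K'\log N)$ steps. The survivors are more than $K'$ apart, and every junction is within $O(K'\log N)$ of a survivor.

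Each survivor probes its trail for $O(K')$ steps, and cuts the trail at its junction if the trail has more than $K'$ arcs. A trail with $n>K'$ arcs gets at most $1+n/K'\le2n/K'$ cuts. So there are at most $2^{k+1}\|h\|_1/K'$ cuts in all, and each resulting piece has $O(K'\log N)$ arcs.

Now send $2^{-k}$ units along each piece, in one of its two directions. Every odd arc moves to an adjacent multiple of $2^{1-k}$.

Ignore for the moment the changes of surplus at the cuts. A piece then affects Π through its arcs and through its ends at leftover arcs. Each node i has at most one such end, and at such a node $|g_i(h)|\ge2^{-k}$. Hence the effects of different pieces add, and reversing the direction of a piece reverses the sign of its effect. Each piece sums its effect and picks a direction that makes it nonpositive. This takes a number of steps proportional to its length.

Each cut adds at most $2^{1-k}$ to $\|g\|_1$. So Π increases by at most $4\|h\|_1/K'\le\Pi(h)/B$. Over all B digits it grows by a factor of at most $(1+1/B)^B\le3$. The number of steps is $O(BK'\log N)=O(N\log^4(NU))$. **Q.E.D.**

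### Proof of Lemma 4

For an arc $(i,j)$ with forward residual arc e and backward residual arc $e'$, put $f'_{ij}=f_{ij}+h'_e-h'_{e'}$. Put $p'=p^0+P\hat y$, which gives (c).

The flow $f'$ is integer and satisfies (2). By (12) and Lemma 7, its total surplus is $\frac12\|g(h')\|_1\le\bar\Delta/2$. This gives (b).

Suppose that $f'_{ij}<c_{ij}$. Then $h'_e<u_e$ or $h'_{e'}>0$. Coordinates of $\bar h$ at a bound are preserved by both roundings, so $\bar h_e<u_e$ or $\bar h_{e'}>0$.

In the first case, (7) and (8) give $F_e(\bar z)\ge-\theta\Lambda$. In the second, they give $F_e(\bar z)=-F_{e'}(\bar z)\ge0$. In either case,

$$a'_{ij}+p'_j-p'_i\ \ge\ -P(\theta\Lambda+2^{1-B})\ \ge\ -\varepsilon/(2J).$$

The case $f'_{ij}>b_{ij}$ is symmetric. Since $|a'_{ij}-a_{ij}|\le\varepsilon'$, we obtain (a). This proves Lemma 4, and with it Proposition 2. **Q.E.D.**
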